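# MINIMIZATION BY DAVIDON'S METHOD WITH PROJECTED UPDATES: FAILURE OF LOCAL CONVERGENCE IN THREE OR MORE VARIABLES, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidon's optimally conditioned method of 1975 uses projected updates to minimize a strictly convex quadratic in $n+1$ iterations without exact line searches. Gay and Schnabel noted in 1977 that its local superlinear convergence was unproved. We show that for $n\ge3$ the method, taken in exact arithmetic and without fixed tolerances, is not even locally convergent. Consider any deterministic line search that tries the unit step first and accepts the first step passing a test of Armijo or Wolfe type. There is then a $C^\infty$ uniformly convex function on which the iterates converge to a nonstationary point, from starts arbitrarily near the minimizer and with the exact initial Hessian. With unit steps the iterates can be unbounded. The same holds for the projected BFGS and DFP updates.

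We then give an affine invariant projected BFGS method with restarts. With a Wolfe search of the above kind, it minimizes every strictly convex quadratic in at most $n+1$ iterations. On uniformly convex functions with bounded, Lipschitz continuous Hessian it converges globally and Q-superlinearly, with R-order at least $2^{1/(n+1)}$.

## Contents

1. Introduction
2. Davidon's Method and the New Method
3. Behavior on Quadratic Problems
4. Failure of Local Convergence on Nonquadratic Problems
5. Global and Q-Superlinear Convergence of the New Method
6. Summary and Conclusions
7. References

## 1. Introduction

We consider the problem

$$\text{given a smooth, uniformly convex } f:\mathbb R^n\to\mathbb R,\quad\text{find its minimizer } x^*, \tag{1.1}$$

when values and gradients of $f$ are available. Write $g_i=\nabla f(x_i)$. A variable metric method for (1.1) takes steps

$$x_{i+1}=x_i-\lambda_iH_ig_i, \tag{1.2}$$

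where $H_i$ is a positive definite approximation to the inverse Hessian, updated after each step.

With $\lambda_i=1$, the BFGS and DFP methods converge Q-superlinearly if the Hessian is Lipschitz continuous and $(x_0,H_0)$ is near $(x^*,\nabla^2f(x^*)^{-1})$ [Broyden, Dennis & Moré, 1973]. With a Wolfe line search, BFGS converges from every start [Powell, 1976]. However, the finite termination of these methods on quadratics, and their $n$-step quadratic convergence [Burmeister, 1973], rest on accurate line searches.

Davidon [1975] obtained termination without such searches by projecting the vectors that enter the update; see also Powell [1977]. Gay and Schnabel [1977] applied the same idea to Broyden's method for equations and proved local Q-superlinear convergence of a restarted version. They pointed out that no such theorem was known for Davidon's method, and they reported one by Schnabel [1977] for a modification of it. To our knowledge the question for Davidon's own iteration has remained open.

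In this paper we answer it in the negative for all $n\ge3$. Davidon's iteration can converge to a point where the gradient is not zero, although $f$ is $C^\infty$, its Hessian is everywhere as near the identity as we please, and the initial data are arbitrarily good. No line search in a class that contains the usual Armijo and Wolfe searches prevents this, although the function we construct depends on the search. The fault lies with the projections, since it persists when Davidon's optimally conditioned formula is replaced by the BFGS formula. A second example converges to $x^*$, accepts every unit step and keeps every $H_i$ near the true inverse Hessian, yet is not Q-superlinearly convergent.

We then show that Davidon's aim can be reached with the global guarantee of BFGS intact. With a Wolfe search, a single algorithm terminates on every strictly convex quadratic and converges globally, Q-superlinearly and with R-order greater than one on uniformly convex functions with bounded, Lipschitz continuous Hessian. Nothing is assumed about the steps or matrices it generates. For comparison, the termination theorems of Gay and Schnabel apply to their convergent algorithm when it does not restart early. The rate results of Khalfan, Byrd and Schnabel [1993] for the symmetric rank-one update assume bounded, positive definite matrices.

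The known failures of BFGS [Dai, 2002; Mascarenhas, 2004] use nonconvex functions. Liu, Wang, Wen, Zhang and Yuan [2026] treat nonconvergence of the unprojected DFP method, which is nevertheless locally convergent. Fitting a function to a trajectory is common in such work; see also Liu, Li and Wen [2026]. Building the function while the algorithm runs, as we do, is the resisting oracle idea of Nemirovsky and Yudin [1983]. Our new method borrows the prediction of exact-search minimizers from Dixon [1975] and restarting from Gay and Schnabel. Its analysis uses two theorems of Byrd and Nocedal [1989].

Section 2 states Davidon's method as Algorithm I and the new method as Algorithm II. Section 3 treats quadratic problems. The counterexamples are in Section 4, the convergence theorem is in Section 5, and Section 6 is a summary.

Below, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|v\|_A=(v^TAv)^{1/2}$, and $\mathcal B(z,r)$ is the open ball with center $z$ and radius $r$. We always write

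$$B_i=H_i^{-1},\qquad d_i=-H_ig_i,\qquad s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i .$$

## 2. Davidon's Method and the New Method

We first describe the line searches allowed. For $\varphi(\lambda)=f(x_i+\lambda d_i)$ put

$$T(\lambda)=\left(\frac{\varphi(\lambda)-\varphi(0)}{\lambda\varphi'(0)},\ \frac{\varphi'(\lambda)}{\varphi'(0)}\right).$$

If $\varphi$ is quadratic and $\lambda$ is $\sigma$ times its minimizer, then

$$T(\lambda)=(1-\sigma/2,\ 1-\sigma). \tag{2.1}$$

A *test* is a set $\mathcal T\subset(0,\infty)\times\mathbb R$ with $(1/2,0)$ in its interior. Examples are simple decrease and the Armijo, Goldstein, Wolfe and strong Wolfe conditions with decrease parameter below $1/2$. Given $\mathcal T$, we fix $\theta\in(0,1/4]$ with

$$[\tfrac12-\theta,\tfrac12+\theta]\times[-\theta,\theta]\subset\mathcal T. \tag{2.2}$$

A *standard line search* tries positive step lengths, beginning with 1, and accepts the first for which $T(\lambda)\in\mathcal T$. Each trial may be any deterministic function of the values and gradients seen so far. The search must stop after finitely many trials on smooth, uniformly convex functions. It is a *Wolfe search* if $\mathcal T\subset[c_1,\infty)\times(-\infty,c_2]$ for some $c_1>0$ and $c_2<1$.

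Davidon's method carries an extra vector $u_i$ and changes $H_i$ only within a plane containing it.

**Algorithm I**

Let $x_0$ and a positive definite $H_0$ be given, and set $u_0=H_0g_0$.

For $i=0,1,2,\dots$, stop if $g_i=0$. Otherwise take the step (1.2) and set

$$v_i=s_i-H_iy_i,\qquad \Pi_i=\operatorname{span}\{u_i,v_i\}. \tag{2.3a}$$

With $P_i$ the $B_i$-orthogonal projector onto $\Pi_i$, set

$$\hat s_i=P_is_i,\qquad \hat y_i=P_i^Ty_i, \tag{2.3b}$$

$$a_i=\hat y_i^TH_i\hat y_i,\qquad b_i=\hat s_i^T\hat y_i,\qquad c_i=\hat s_i^TB_i\hat s_i. \tag{2.3c}$$

Choose $u_{i+1}\in\Pi_i$ with $u_{i+1}^Ty_i=0$ and $\|u_{i+1}\|_{B_i}=1$, choose $\mu_i>0$, and set

$$H_{i+1}=(I-P_i)H_i+\frac{\hat s_i\hat s_i^T}{b_i}+\mu_iu_{i+1}u_{i+1}^T. \tag{2.3d}$$

We call an iteration *regular* if $\dim\Pi_i=2$ and $b_i>0$. Other iterations need special provisions, but none occurs in our examples. After a regular iteration $H_{i+1}$ is positive definite. Since $P_iH_i=H_iP_i^T$, we also have

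$$\hat s_i-H_i\hat y_i=v_i,\qquad u_{i+1}^T\hat y_i=0,\qquad H_{i+1}\hat y_i=\hat s_i,\qquad H_{i+1}y_i=s_i. \tag{2.4}$$

Formula (2.3d) contains the Broyden class of updates for the pair $(\hat s,\hat y)$. The usual parameter $\phi$ corresponds to $\mu=1+\phi(ac-b^2)/b^2$, so $\mu=1$ is DFP and $\mu=ac/b^2$ is BFGS. Davidon minimizes the ratio of the extreme eigenvalues of $B_iH_{i+1}$. In our notation his choice is

$$\mu=\frac cb\quad\text{if } b\le\frac{2ac}{a+c},\qquad\quad \mu=\frac{a(c-b)}{b(b-a)}=1+\frac{ac-b^2}{b(b-a)}\quad\text{otherwise}. \tag{2.5}$$

We call a deterministic rule for $\mu$ *admissible* if it always gives $0<\mu\le2ac/b^2$.

**Lemma 2.1** The DFP rule, the BFGS rule and rule (2.5) are admissible.

*Proof:* Since $b^2\le ac$, only (2.5) needs checking. In its first case $b\le2a$, which suffices. In its second case $b$ lies strictly between $a$ and $c$, so $\mu>0$. If $c<b<a$, then $\mu\le1$. If $a<b<c$, then $1-a/b>(c-a)/(2c)$ and $1-b/c<(c-a)/c$, so

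$$\mu=\frac{ac}{b^2}\cdot\frac{1-b/c}{1-a/b}<\frac{2ac}{b^2}.\qquad\blacksquare$$

The new method removes from $s_i$ its component along one vector $p_i$. On a quadratic, $x_i+p_i$ is the minimizer over the directions already explored. The method also estimates how far its projections have magnified the errors due to nonquadratic terms, and it restarts when the estimate is too large. We write

$$\operatorname{BFGS}(B;s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.$$

**Algorithm II**

Let $x_0$, a positive definite $H_0$ and $\tau>0$ be given. Set $p_0=0$, $\ell=0$, $j=0$.

For $i=0,1,2,\dots$, stop if $g_i=0$. Otherwise take the step (1.2) with a Wolfe search and set

$$w_i=\frac{p_i^TB_is_i}{p_i^TB_ip_i}\,p_i\qquad(w_i=0\text{ if }p_i=0), \tag{2.6a}$$

$$\hat s_i=s_i-w_i,\qquad \hat y_i=y_i-B_iw_i,\qquad b_i=\hat s_i^T\hat y_i. \tag{2.6b}$$

If $i<\ell+n$, $b_i>0$ and $\tau j^4D_iK_i<1$, where

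$$D_i=\sum_{l=\ell}^is_l^Ty_l,\qquad K_i=\prod_{l=\ell}^i\max\{1,\ s_l^Ty_l/b_l\}, \tag{2.6c}$$

then *accept* the projection:

$$B_{i+1}=\operatorname{BFGS}(B_i;\hat s_i,\hat y_i),\qquad p_{i+1}=\Big(\frac1{\lambda_i}-1\Big)w_i-\frac{g_{i+1}^T\hat s_i}{b_i}\,\hat s_i. \tag{2.6d}$$

Otherwise *restart*:

$$B_{i+1}=\operatorname{BFGS}(B_i;s_i,y_i),\qquad p_{i+1}=0,\qquad \ell\leftarrow i+1,\qquad j\leftarrow j+1. \tag{2.6e}$$

The iterations that begin with a given value of $j$ form *cycle* $j$, which has at most $n+1$ members. All $B_i$ are positive definite, and an iteration costs $O(n^2)$ operations. The scalars in the restart test are unchanged by affine changes of variables. Hence the method is affine invariant when its line search is and $H_0$ is transformed with the variables.

## 3. Behavior on Quadratic Problems

Theorem 3.1 shows that Algorithm II has the termination property Davidon sought. Lemma 3.2 describes an iteration of Algorithm I that stays in a plane and sees only quadratic data. We use it repeatedly in Section 4.

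**Theorem 3.1** Let $f$ be quadratic with positive definite Hessian $A$. For any $x_0$, positive definite $H_0$ and $\tau>0$, Algorithm II reaches $x^*$ in at most $n+1$ iterations.

*Proof:* Let $S_i=\operatorname{span}\{s_0,\dots,s_{i-1}\}$. We show by induction that, until $x^*$ is reached, $j=0$, $\dim S_i=i$, $B_i$ agrees with $A$ on $S_i$, and $p_i$ is the $B_i$-orthogonal projection of $d_i$ onto $S_i$. This is trivial for $i=0$.

If it holds for $i$, then $w_i=\lambda_ip_i$, the vector $\hat s_i$ is $A$-conjugate to $S_i$, and $\hat y_i=A\hat s_i$. If $\hat s_i=0$, then $d_i\in S_i$ and $Ad_i=-g_i$. The unit step then leads to $x^*$, and it is accepted by (2.1).

Otherwise $i<n$ and $b_i>0$. Because $j=0$, the projection is accepted. The update leaves $B_i$ unchanged on $S_i$ and gives $B_{i+1}\hat s_i=A\hat s_i$. For $e\in S_i$,

$$-e^Tg_{i+1}=(1-\lambda_i)\,e^TAp_i=e^TAp_{i+1},$$

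and $-\hat s_i^Tg_{i+1}=\hat s_i^TAp_{i+1}$ by (2.6d). Hence $p_{i+1}$ is the required projection. Finally, $\hat s_i=0$ must occur for some $i\le n$. ∎

**Lemma 3.2** Let $n=3$, and consider an iteration of Algorithm I with $y=As$ for a positive definite $A$. Suppose that $H=\nu\nu^T+G$, where $G$ is positive semidefinite with range a plane $\Pi$, and that

$$\|\nu\|_A=1,\qquad \nu^TA\,\Pi=0,\qquad \nu^Tg=0,\qquad u\in\Pi.$$

If $u$ and $v$ are linearly independent, then the iteration is regular, $\hat s=s$ and $\hat y=y$. Marking new quantities by $+$, the vectors $e_1=s/\|s\|_A$, $e_2=\sqrt\mu\,u_+$, $e_3=\nu$ are $A$-conjugate, and

$$H_+=\sum_{l=1}^3e_le_l^T,\qquad -H_+g_+=-(e_1^Tg_+)\,e_1-(e_2^Tg)\,e_2.$$

*Proof:* We have $s=-\lambda Gg\in\Pi$. Hence $\nu^Ty=0$, so $Hy\in\Pi$ and $v\in\Pi$. The plane (2.3a) is therefore $\Pi$, and the projections change neither $s$ nor $y$. Thus $b=\|s\|_A^2>0$. Since $(I-P)H=\nu\nu^T$, formula (2.3d) gives $H_+$. The remaining claims follow from $u_+^Ty=0$ and $\nu^Tg_+=0$. ∎

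## 4. Failure of Local Convergence on Nonquadratic Problems

In this section we construct functions on which Algorithm I fails. Lemma 4.1 shows that an arbitrarily small change in one gradient lets us dictate the curvature $b$ seen by the projected update. Lemma 4.2 uses this freedom to make $H$ as nearly singular as we wish, in a state from which the process can be repeated. Theorem 4.3 is the main result. Theorem 4.4 shows that Q-superlinear convergence can fail without any ill-conditioning.

For $0<\varepsilon\le1/2$, let $\mathcal F_\varepsilon$ be the class of $C^\infty$ functions such that $\|\nabla^2f-I\|\le\varepsilon$ everywhere and each derivative of order at least two is bounded. It suffices to work in $\mathbb R^3$. For larger $n$ we add half the sum of squares of the other variables, start these at zero, and extend $H_0$ by an identity block.

We begin with $f(x)=\frac12\|x\|^2$ and alter it as the algorithm runs. Fix a $C^\infty$ function $\chi$ with compact support in $\mathcal B(0,1)$ and equal to 1 on $\mathcal B(0,1/2)$. If $f$ equals a quadratic $q$ on $\mathcal B(z,r)$, we *patch in* another quadratic $q'$ by adding

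$$\chi\big((x-z)/r\big)\,\big(q'(x)-q(x)\big) \tag{4.1}$$

to $f$. The result equals $q'$ on $\mathcal B(z,r/2)$ and is unchanged outside $\mathcal B(z,r)$. For fixed $r$, every $C^J$ norm of (4.1) tends to zero with the coefficients of $q'-q$ about $z$.

We give the patches distinct indices $J\ge2$ and require the patch with index $J$ to have $C^J$ norm at most $2^{-J}\varepsilon/C_0$. Here $C_0\ge1$ depends only on $\chi$ and is specified below. The sum of all these patches then converges in every $C^J$ norm. The only exceptions to this requirement are the *distant patches* in Lemma 4.2, which are estimated there. All Hessians that occur lie between $\frac12I$ and $2I$.

An *evaluated point* is an iterate or a trial point of a line search. A patch whose ball contains no evaluated point does not change the computation so far.

A *position of radius $r$* consists of the current $f$, the current data $(x,g,H,u)$ of Algorithm I, a quadratic $q$ with Hessian $A$, vectors $e_1,e_2,e_3$, and numbers $k$, $\beta\ne0$, $\alpha\in(0,3]$ such that

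$$H=\sum_{l=1}^3e_le_l^T,\qquad u\parallel e_2,\qquad (e_l^TAe_{l'})_{l,l'}=\operatorname{diag}(1,\alpha,1), \tag{4.2a}$$

$$-Hg=ke_1+\beta e_2,\qquad f(x)=q(x),\qquad g=\nabla q(x), \tag{4.2b}$$

$$f=q\text{ on }\mathcal B(z,r),\text{ where }z=x+ke_1,\text{ and this ball contains no evaluated point.} \tag{4.2c}$$

In a position $|k|\ge r/\sqrt2$, because $x$ lies outside the ball. Also

$$Be_1=Ae_1,\qquad Be_2=Ae_2/\alpha,\qquad Be_3=Ae_3. \tag{4.3}$$

The minimizer of $q$ is therefore $z+(\beta/\alpha)e_2$. Its $A$-distance from $z$ is $\Gamma=|\beta|/\sqrt\alpha$, which we call the *gap*. The unit step leads to $x'=z+\beta e_2$. If $\alpha$ is tiny, this step closes almost none of the gap.

**Lemma 4.1** In a position, let $\rho,\omega>0$ with $\omega\rho<|k|$, and put

$$\delta=-\omega\rho/k,\qquad m=\delta e_1+\sqrt{1-\delta^2}\,e_3,\qquad \nu=\sqrt{1-\delta^2}\,e_1-\delta e_3.$$

Suppose that $f$ is patched so that its value at $x'$ is $q(x')$ and its gradient there is $g'=\nabla q(x')+\rho Am$. Then

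$$T(1)=\left(1-\frac{k^2+\alpha\beta^2}{2(k^2+\beta^2)},\ \frac{\omega\rho^2+(1-\alpha)\beta^2}{k^2+\beta^2}\right). \tag{4.4}$$

If the unit step is taken, then $\Pi=\operatorname{span}\{e_2,m\}$ and

$$(I-P)H=\nu\nu^T,\qquad \|\nu\|_A=1,\qquad \nu^TA\,\Pi=0,\qquad \nu^Tg'=0, \tag{4.5a}$$

$$\hat s=\beta e_2-\omega\rho m,\qquad \hat y=A\big(\beta e_2+(1-\omega)\rho m\big), \tag{4.5b}$$

$$g'=\hat y-B\hat s=A\big((1-1/\alpha)\beta e_2+\rho m\big), \tag{4.5c}$$

$$b=\alpha\beta^2-\omega(1-\omega)\rho^2,\qquad c=\beta^2+\omega^2\rho^2. \tag{4.5d}$$

*Proof:* We have $s=ke_1+\beta e_2$ and $y=As+\rho Am$. By (4.3), $v=(1-\alpha)\beta e_2-\rho m$. This gives $\Pi$, and it gives the last expression in (4.5c) because $g'=-Bv$.

The vectors $e_2,m,\nu$ are $B$-orthonormal, and $B$ agrees with $A$ on $m$ and $\nu$. This proves (4.5a) and shows that $\hat s=\beta e_2+k\delta m$. Now $\hat y=B(\hat s-v)$ by (2.4), and the rest of (4.5) follows. Finally, (4.4) follows from

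$$g^Ts=-(k^2+\beta^2),\qquad s^TAs=k^2+\alpha\beta^2,\qquad g'^Ts=(\alpha-1)\beta^2-\omega\rho^2.\qquad\blacksquare$$

The order of choices in the next lemma matters. The new radius and the approximate new gap are known before we say how small the new $\beta$ must be.

**Lemma 4.2** Fix an admissible rule, and either a standard line search or unit steps. Given $r>0$, $\varepsilon'>0$ and $J$, there are $\bar\beta>0$ and $\tilde r\in(0,r/2)$ with the following property.

For each position of radius $r$ with $|\beta|\le\bar\beta$ and gap $\Gamma$, there is $\Gamma_0\in(0,6\Gamma]$ such that, for every $\beta^*>0$, two regular iterations can be made to end in a position of radius $\tilde r$ with

$$|\tilde\beta|\le\beta^*,\qquad \Gamma_0/2\le\tilde\Gamma\le2\Gamma_0.$$

The new ball lies in the old one. At most two patches are made in the old ball, each of $C^J$ norm at most $\varepsilon'$. Moreover:

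(a) With a line search, both new iterates lie in the old ball. At each new evaluated point, the patched $f$ is at least its infimum over that ball.

(b) With unit steps, suppose that only finitely many patches and evaluations have been made. Then the first new iterate lies in the old ball, the second is as far away as we please, and one distant patch is made around the second.

*Proof:* **The first iteration.** Let $\bar\rho\le r/30$ be small, put $\bar\beta=\bar\rho/4$, and let $\rho\in\{\bar\rho,2\bar\rho\}$. Since $0<\alpha\beta^2\le3\rho^2/16$, the equation

$$\omega(1-\omega)\rho^2=\alpha\beta^2$$

has a root $\omega_0\in[3/4,1)$. The two values of $\rho$ give different roots, so we can choose $\rho$ to make

$$\Gamma_0=|\alpha+(\alpha-1)\omega_0|\,\Gamma/\sqrt{\omega_0} \tag{4.6}$$

nonzero. Clearly $\Gamma_0\le6\Gamma$.

For $\omega\in(\omega_0,1)$, patch in $q'=q+\rho(Am)^T(\,\cdot-x')$ on $\mathcal B(z,r)$. If $\bar\rho$ is small enough in terms of $r,\varepsilon',J,\theta$, then the patch is small enough and, by (4.4), the unit step is accepted. By (4.5d), $b>0$. The iteration is thus regular, and it produces

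$$H'=\nu\nu^T+G,\qquad G=\hat s\hat s^T/b+\mu u'u'^T.$$

We now let $\omega\downarrow\omega_0$, so that $b\downarrow0$, and mark limits by the subscript 0. All assertions below hold for $\omega$ near enough to $\omega_0$.

The functional $\hat y_0^T$ vanishes on $\hat s_0\neq0$. It does not vanish on all of $\Pi_0$, since $\hat y_0^Te_2=\alpha\beta$. Hence $u'u'^T\to\hat s_0\hat s_0^T/c_0$. Put $\Lambda=c/b+\mu$, so that $\Lambda\to\infty$. The next search direction is $d=-Gg'$, and $\hat s^Tg'=b-c$ by (4.5c). Therefore, whatever $\mu$ is,

$$G/\Lambda\to\hat s_0\hat s_0^T/c_0,\qquad d/\Lambda\to\hat s_0. \tag{4.7}$$

Let $z'$ minimize $q'$ on the line $x'+\mathbb Rd$, and put $h=\|z'-x'\|$. Since $\|\hat s_0\|_A^2=\omega_0\rho^2$, the $A$-length of $z'-x'$ tends to $c_0/(\sqrt{\omega_0}\,\rho)$, which lies between $0.6\rho$ and $1.1\rho$. Thus $\bar\rho/3\le h\le4\bar\rho$. Also $\|x'-z\|<\bar\rho$. Hence $\mathcal B(z',2h)\subset\mathcal B(z,r/2)$, where $f=q'$.

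**The second step, with a line search.** Run the search on the current $f$, and write the accepted point as $x''=x'+\sigma(z'-x')$. Since $f$ is convex and $f(x'')<f(x')$, we have $0<\sigma<2$. By (2.1) and (2.2), no rejected trial lies in $\mathcal B(z',\theta h)$.

Fix a small $\kappa\in(0,\theta/10]$. If $|\sigma-1|\ge\kappa$, put $\tilde q=q'$. Otherwise patch in, on $\mathcal B(z',\theta h)$,

$$\tilde q(x)=q'(x)+2\kappa\,\frac{\big(d^TA(x-x')\big)^2-\big(d^TA(x''-x')\big)^2}{d^TAd}.$$

This patch is small enough if $\kappa$ is small in terms of $\bar\rho,\varepsilon',J,\theta$. It leaves $f(x'')$ unchanged and changes the second component of $T$ at $x''$ to $1-(1+4\kappa)\sigma\in[-6\kappa,-2\kappa]$. The search therefore makes the same trials and still accepts $x''$.

In both cases the minimizer $\tilde z$ of $\tilde q$ on the line satisfies $\|\tilde z-z'\|\le4\kappa h$ and $\|\tilde z-x''\|\ge\kappa h$. Put $\tilde r=\kappa\bar\rho/6$. Then $\mathcal B(\tilde z,\tilde r)$ lies in $\mathcal B(z',\theta h/2)$ and contains no evaluated point. We have $f=\tilde q$ on this ball and near $x''$.

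**The second step, with unit steps.** Here $x''=x'+d$, so $\|x''\|\to\infty$ by (4.7). The ball $\mathcal B(x'',\|x''\|/2)$ eventually misses all earlier patches and evaluated points. We patch in $q'$ on it. This is the distant patch.

By scaling, its Hessian has norm at most $C_0\|A-I\|+o(1)$, with $C_0\geq1$ depending only on $\chi$. This is at most $\varepsilon$, because $\|A-I\|\le\varepsilon/(2C_0)$. Its derivatives of order $l\ge3$ are $O(\|x''\|^{2-l})$. The distant patches are disjoint from all other patches and are taken to recede to infinity, so they keep $f$ in $\mathcal F_\varepsilon$. Put $\tilde q=q'$, $\tilde z=z'$ and $\tilde r=\bar\rho/6$.

**The second update.** In every case $\nabla\tilde q(x')=g'$, so the step $s'=\lambda d$ has gradient difference $y'=\tilde As'$, where $\tilde A=\nabla^2\tilde q$. Moreover, $\tilde Ad$ equals $Ad$ or $(1+4\kappa)Ad$, and $\tilde A$ agrees with $A$ on vectors $A$-conjugate to $d$. For $v'=s'-H'y'$, equations (2.4) and (4.7) give

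$$\hat y^Tv'=-\lambda\,(\hat s^Tg'+\hat s^T\tilde Ad)\ne0,$$

because the first term in parentheses is bounded and the second tends to infinity. As $\hat y^Tu'=0$, the vectors $u'$ and $v'$ are independent. Lemma 3.2 now gives (4.2a–b) at $x''$, with

$$\tilde e_2=\sqrt{\mu'}\,u'',\qquad \tilde\alpha=\|\tilde e_2\|_A^2,\qquad \tilde\beta=-\tilde e_2^Tg'.$$

It remains to estimate these quantities. By (4.7),

$$\frac{a'c'}{b'^2}=\frac{(d^TAGAd)(g'^TGg')}{(d^TAd)^2}\to1,$$

so $\mu'\le3$. Since $u''$ has unit length in the metric of $H'^{-1}$,

$$|\hat y^Tu''|\le(\hat y^TH'\hat y)^{1/2}=\sqrt b.$$

The line spanned by $u''$ tends to the line in $\Pi_0$ that is $A$-conjugate to $\hat s_0$, and $\hat y_0^T$ does not vanish on that line. Hence $\|u''\|=O(\sqrt b)$. It follows that $\tilde\alpha\to0$ and $\tilde\beta\to0$.

Finally, $\tilde\Gamma=|g'^Tu''|/\|u''\|_A$. On the $A$-orthonormal basis $(e_2/\sqrt\alpha,\,m)$ of $\Pi$, the functional $g'^T$ takes the values $((\alpha-1)\beta/\sqrt\alpha,\ \rho)$, and $\hat s$ has coordinates $(\sqrt\alpha\,\beta,\,-\omega\rho)$. The limit of $\tilde\Gamma$ is the modulus of the determinant of these two pairs at $\omega_0$, divided by $\|\hat s_0\|_A=\sqrt{\omega_0}\,\rho$. This is the number $\Gamma_0$ of (4.6). In particular $\tilde\beta\ne0$. Any $\omega$ close enough to $\omega_0$ therefore gives the required position. ∎

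**Theorem 4.3** Let $n\ge3$ and $0<\varepsilon\le1/2$. Fix an admissible rule, for example Davidon's, and either a standard line search or unit steps. There are $f\in\mathcal F_\varepsilon$ and a sequence of starting points tending to its minimizer $x^*$ with the following property. From each such $x_0$, with $H_0=\nabla^2f(x_0)^{-1}$, all iterations of Algorithm I are regular, and

(a) with the line search, $x_i$ converges to a point where $\nabla f\ne0$;

(b) with unit steps, $\{x_i\}$ is unbounded.

*Proof:* Suppose that the current $f$ is quadratic, with Hessian $A$, on a ball $\mathcal D$ that is centered at its minimizer $x^\circ$ and contains no evaluated point. This is true initially. We construct one failing run that starts in $\mathcal D$, together with a smaller ball $\mathcal D'$ of the same kind.

**Reaching a position.** Let $\xi_1,\xi_2,\xi_3$ be $A$-orthonormal. For small positive $\zeta$, $\kappa\le\theta$ and $t$, chosen in this order, put

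$$x_0=x^\circ-\zeta(\xi_1+t\xi_2),\qquad H_0=A^{-1}+\kappa\xi_1\xi_1^T.$$

A patch of size $O(\kappa)$ on $\mathcal B(x_0,\zeta/4)$ makes $\nabla^2f(x_0)=H_0^{-1}$ without changing the value or gradient at $x_0$. We have

$$d_0=\zeta\big((1+\kappa)\xi_1+t\xi_2\big),\qquad x_0+d_0=x^\circ+\zeta\kappa\xi_1.$$

For the unit step, (2.1) holds with $1\le\sigma\le1+\kappa$, so this step is accepted. Then $v_0=-\zeta\kappa(1+\kappa)\xi_1$ is independent of $u_0$, and Lemma 3.2 applies with $\nu=\xi_3$.

As $t\to0$ we have $ac/b^2\to1$, so $\alpha\le2(1+\kappa)+o(1)\le3$. The search line misses $x^\circ$, so $\beta\ne0$. Its minimizer $z$ tends to $x^\circ$, so $\Gamma\to0$ and $\beta\to0$. We thus have a position of radius $\zeta\kappa/4$ in which $\beta$ and $\Gamma$ are as small as we please.

**Separating the run from the minimizer.** Apply Lemma 4.2. Its radius $\tilde r$ does not depend on $t$, so we may assume $\Gamma\le\tilde r/40$. The minimizer $x^{\circ\prime}$ of the new quadratic then lies at a distance between $\Gamma_0/3$ and $\tilde r/2$ from $\tilde z$. Thus $f$ is quadratic near $x^{\circ\prime}$, and this point minimizes $f$.

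Reduce the ball of the position to $\mathcal B_1=\mathcal B(\tilde z,\Gamma_0/6)$. On $\mathcal B_1$,

$$f\ge f(x^{\circ\prime})+\Gamma_0^2/144. \tag{4.8}$$

We require all further patches in $\mathcal B_1$ to have total size at most $\Gamma_0^2/300$. Since $\Gamma_0$ is known before $\beta^*$ is named, we can make the new $\beta$ small enough for Lemma 4.2 to apply with this radius and these patch sizes.

**Continuing the run.** Apply Lemma 4.2 repeatedly, each time taking $\beta^*$ to be the bound $\bar\beta$ needed by the next application. The balls are nested and their radii tend to zero. With a line search, the iterates therefore converge to a point in the closure of $\mathcal B_1$. With unit steps, we make every second iterate tend to infinity.

By (4.8) and parts (a) and (b) of Lemma 4.2, every point evaluated in this phase has function value at least $f(x^{\circ\prime})+\Gamma_0^2/300$. Points evaluated earlier lie outside $\mathcal B(\tilde z,\tilde r)$. Hence a small ball $\mathcal D'\subset\mathcal D$ about $x^{\circ\prime}$ contains no evaluated point and has positive distance from $\mathcal B_1$, and $f$ is quadratic on it.

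**Infinitely many runs.** Repeat the construction in $\mathcal D'$, and so on, with radii tending to zero. With a line search, we complete each run before beginning the next. With unit steps we interleave the runs, so that only finitely many patches and evaluations precede any given one. The runs do not interfere, because apart from distant points and patches each continues in its own $\mathcal B_1$ while all later ones lie in its $\mathcal D'$.

The final function belongs to $\mathcal F_\varepsilon$ and reproduces every run. The balls $\mathcal D,\mathcal D',\dots$ shrink to a point $x^*$, which is the limit of the starting points. It is also the limit of the successive minimizers, so $\nabla f(x^*)=0$. It lies in the closure of no $\mathcal B_1$. Since $f$ has only one stationary point, (a) follows, and (b) holds by construction. ∎

The runs in Theorem 4.3 contain badly conditioned updates, and one might hope to recover the local theory by rejecting these. The next theorem shows that this is not enough.

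**Theorem 4.4** Let $n\ge3$ and $0<\varepsilon\le1/2$. Fix a test $\mathcal T$ and one of the three rules of Lemma 2.1. There are $f\in\mathcal F_\varepsilon$ and a sequence of initial data $(x_0,H_0)$ tending to $(x^*,\nabla^2f(x^*)^{-1})$ such that, in each run of Algorithm I with unit steps, all iterations are regular, all steps pass the test, $\|H_i-\nabla^2f(x^*)^{-1}\|\le\varepsilon$ for all $i$, and $x_i\to x^*$, but

$$\limsup_{i\to\infty}\frac{\|x_{i+1}-x^*\|}{\|x_i-x^*\|}>0.$$

*Proof:* We use positions with $\alpha=1$, so that $H=A^{-1}$. The first has $f=\frac12\|x\|^2$, the coordinate vectors as $e_l$, $u=e_2$, $x=-e_1-\beta e_2$ and radius $1/2$.

Given such a position and $\kappa\in(0,\theta]$, take $\omega=1+1/\kappa$ and a small $\rho$ in Lemma 4.1. Here $o(\cdot)$ refers to $\beta\to0$, uniformly over positions of the given radius. The first step passes the test by (4.4). By (4.5), $g'=\rho Am$, $b>0$, $ac/b^2\to1$ and $c/a\to(1+\kappa)^2$. Each of the three rules then gives $\mu\to1$; in (2.5) the second case applies. Hence

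$$H'=A^{-1}+\kappa mm^T+o(1),\qquad Ad=-(1+\kappa)g'+o(\rho),\qquad\text{where }d=-H'g'.$$

Let $\xi$ be a unit vector orthogonal to $\nu$ and $d$. For any sufficiently small $t\ne0$ there is a symmetric $\tilde A=A+o(1)$ with

$$\tilde A\nu=A\nu,\qquad \tilde Ad=-(1+\kappa)g'+t\xi.$$

These conditions are compatible by (4.5a), and they still allow us to add a multiple of $\xi\xi^T$. Patch in the quadratic with value $q(x')$, gradient $g'$ and Hessian $\tilde A$ at $x'$.

The second unit step has $T(1)=((1-\kappa)/2,-\kappa)$, so it passes the test. It gives $v'=-\kappa d-tH'\xi$. This vector is independent of $d$, because $\xi$ is not parallel to $g'$. It is independent of $u'$ for small $t$, because $\hat y^Td=\omega\rho^2$ and $\hat y^Tu'=0$. Lemma 3.2 therefore applies, and *it gives the same result if Algorithm I is started afresh at $(x',H')$*.

In this update $a'c'/b'^2\to1$ and $a'/c'\to(1+\kappa)^2$ as $t\to0$, so again $\mu'\to1$. Thus $\tilde e_2=\pm e_2+o(1)$. Adding $o(1)\,\xi\xi^T$ to $\tilde A$ leaves $\tilde e_2$ unchanged and makes $\tilde\alpha=1$. Also $\tilde\beta=-t\,\xi^T\tilde e_2/(1+\kappa)$ is nonzero and as small as we please.

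The new center is $\tilde z=x'+d/(1+\kappa)$. With $h=\|\tilde z-x'\|\ge\rho/2$ we have $\|x''-\tilde z\|=\kappa h$. We have therefore reached a position of radius $\kappa\rho/8\le\kappa h/4$.

Repeat this indefinitely, with a fixed small $\kappa=\bar\kappa$ at the odd stages and with $\kappa\to0$ along the even stages. The balls shrink to a point $x^*$, which is the minimizer because $g'\to0$. At each stage

$$\frac{\|x''-x^*\|}{\|x'-x^*\|}\ge\frac{3\kappa/4}{1+\kappa/4}\ge\frac\kappa2.$$

If $\bar\kappa$ and the patches are small, all matrices are within $\varepsilon$ of $\nabla^2f(x^*)^{-1}$. The pairs $(x',H')$ from the even stages are the required initial data. ∎

## 5. Global and Q-Superlinear Convergence of the New Method

Throughout this section we assume that $f$ is twice continuously differentiable and that, for some $M\ge1$ and all $x,x'$,

$$M^{-1}I\preceq\nabla^2f(x)\preceq MI,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|. \tag{5.1}$$

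This class contains the functions of Section 4. Lemma 5.1 shows that in late cycles every accepted projection is accurate, without any bound on $B_i$. Theorem 5.2 deduces convergence and its rate.

We need Theorems 2.1 and 3.2 of Byrd and Nocedal [1989]. They concern positive definite matrices $B_{i+1}=\operatorname{BFGS}(B_i;\bar s_i,\bar y_i)$ generated from arbitrary pairs with $\bar s_i^T\bar y_i>0$.

(BN1) Suppose that $\bar s_i^T\bar y_i/\|\bar s_i\|^2$ is bounded away from zero and $\|\bar y_i\|^2/\bar s_i^T\bar y_i$ is bounded. Then there is $C$ such that, for every $N$, at least half of the first $N$ indices satisfy $\bar s_i^TB_i\bar s_i\ge\|\bar s_i\|^2/C$ and $\|B_i\bar s_i\|\le C\|\bar s_i\|$.

(BN2) Suppose that $\sum_i\|\bar y_i-A_*\bar s_i\|/\|\bar s_i\|<\infty$ for a symmetric positive definite $A_*$. Then $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded, and $\|(B_i-A_*)\bar s_i\|/\|\bar s_i\|\to0$.

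The letter $C$ denotes constants independent of $i$ and $j$. They may grow during an induction within one cycle, since a cycle has at most $n+1$ members. For a cycle beginning at $\ell$ we put $A=\nabla^2f(x_\ell)$, $D_{\ell-1}=0$, $K_{\ell-1}=1$ and $\eta_i=(D_iK_i)^{1/2}$. For $j\geq1$, an accepted projection has $\eta_i<\tau^{-1/2}j^{-2}$.

**Lemma 5.1** For all sufficiently large $j$, each iteration $i$ of cycle $j$ satisfies

$$\|(B_i-A)p_i\|\le C\eta_{i-1}\|p_i\|, \tag{5.2a}$$

$$\|w_i\|+\|\hat s_i\|\le C\|s_i\|,\qquad \|\hat y_i-A\hat s_i\|\le C(D_iK_{i-1})^{1/2}\|s_i\|. \tag{5.2b}$$

If its projection is accepted, then also

$$\|\hat y_i-A\hat s_i\|\le C\eta_i\|\hat s_i\|. \tag{5.2c}$$

*Proof:* Inequality (5.2a) holds at $i=\ell$, since $p_\ell=0$. Suppose it holds at $i$. As $\eta_{i-1}$ is small, $\|B_ip_i\|\le C\|p_i\|$ and $p_i^TB_ip_i\ge\|p_i\|^2/C$. The first part of (5.2b) follows from (2.6a).

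The points $x_\ell,\dots,x_{i+1}$ lie within $CD_i^{1/2}$ of $x_\ell$, so $\|y_i-As_i\|\le CD_i^{1/2}\|s_i\|$. The second part of (5.2b) now follows from

$$\hat y_i-A\hat s_i=(y_i-As_i)-(B_i-A)w_i.$$

Suppose the projection is accepted. Then $K_{i-1}\|s_i\|^2\le MK_{i-1}s_i^Ty_i\le MK_ib_i$, so $\|\hat y_i-A\hat s_i\|\le C\eta_i\sqrt{b_i}$. Hence

$$b_i\le M\|\hat s_i\|^2+C\eta_i\sqrt{b_i}\,\|\hat s_i\|,$$

which gives $\sqrt{b_i}\le C\|\hat s_i\|$ and proves (5.2c). In turn, (5.2c) gives $b_i\ge\|\hat s_i\|^2/C$ and $\|\hat y_i\|\le C\|\hat s_i\|$.

Because $\hat s_i^TB_iw_i=0$, inequalities (5.2a) and (5.2c) imply

$$|\hat s_i^TAw_i|+|\hat y_i^Tw_i|\le C\eta_i\|\hat s_i\|\|w_i\|. \tag{5.3}$$

The update gives $B_{i+1}\hat s_i=\hat y_i$ and $B_{i+1}w_i=B_iw_i+(\hat y_i^Tw_i/b_i)\hat y_i$. Thus $\|(B_{i+1}-A)e\|\le C\eta_i\|e\|$ for $e=\hat s_i$ and for $e=w_i$. These two vectors are nearly $A$-conjugate by (5.3), so the same bound, with a larger $C$, holds on their span. That span contains $p_{i+1}$, which proves (5.2a) at $i+1$. ∎

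**Theorem 5.2** Let $f$ satisfy (5.1), and run Algorithm II from any $x_0$, positive definite $H_0$ and $\tau>0$. Either it stops at $x^*$, or the following all hold.

(a) The iterates converge Q-superlinearly to $x^*$, the sequences $\{B_i\}$ and $\{H_i\}$ are bounded, and the unit step is accepted for all large $i$.

(b) If cycle $j$ begins at iteration $\ell_j$, then for all large $j$,

$$\|x_{\ell_{j+1}}-x^*\|\le Cj^2\|x_{\ell_j}-x^*\|^2. \tag{5.4}$$

(c) The R-order of convergence is at least $2^{1/(n+1)}$.

*Proof:* Suppose the algorithm does not stop, so that $j\to\infty$. We discard the finitely many cycles not covered by Lemma 5.1.

(a) Let $(\bar s_i,\bar y_i)$ be the pair used in the update, and put $\bar w_i=s_i-\bar s_i$, which is $w_i$ or zero. Then

$$\bar s_i^TB_i\bar w_i=0,\qquad \|(B_i-A)\bar w_i\|\le Cj^{-2}\|\bar w_i\|. \tag{5.5}$$

By (5.1) and (5.2c), the pairs satisfy the hypotheses of (BN1). At each index supplied by (BN1), (5.5) and (5.2b) give

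$$s_i^TB_is_i=\bar s_i^TB_i\bar s_i+\bar w_i^TB_i\bar w_i\ge\|s_i\|^2/C,\qquad \|B_is_i\|\le C\|s_i\|.$$

The cosine of the angle between $s_i$ and $-g_i$ is therefore bounded away from zero at these indices. The Wolfe conditions and (5.1) then reduce $f-f(x^*)$ by a fixed factor. No other step increases $f$, so $x_i\to x^*$ R-linearly.

Put $A_*=\nabla^2f(x^*)$. Every iteration of cycle $j$ satisfies

$$\|\bar y_i-A_*\bar s_i\|/\|\bar s_i\|\le C\big(j^{-2}+\|x_{\ell_j}-x^*\|\big).$$

These bounds are summable, so (BN2) applies. With (5.5) and (5.2b) it gives $\|(B_i-A_*)s_i\|/\|s_i\|\to0$.

This is the condition of Dennis and Moré [1974]. It says that $g_i+A_*d_i=o(\|d_i\|)$. Taylor's theorem then gives $T(1)\to(1/2,0)$ and $\|x_i+d_i-x^*\|=o(\|x_i-x^*\|)$, which proves (a).

(b) Consider a cycle so late that all its steps are unit steps, and put $R=\|x_\ell-x^*\|$. Then $D_i\le CR^2$ throughout the cycle, and

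$$g_{i+1}=y_i-B_is_i=\hat y_i-B_i\hat s_i. \tag{5.6}$$

After an accepted projection we thus have

$$\|\hat s_{i+1}\|\le C\|s_{i+1}\|\le C\|\hat s_i\|,\qquad K_i/K_{i-1}\le C\|s_i\|^2/\|\hat s_i\|^2. \tag{5.7}$$

Multiplying these inequalities gives $K_{i-1}\|s_i\|^2\le CR^2$. By (5.2b), every iteration of the cycle, including the last, satisfies

$$\|\hat y_i-A\hat s_i\|\le CR^2. \tag{5.8}$$

In view of (5.6), it suffices to show that $\|\hat s_i\|\le Cj^2R^2$ at the last iteration.

Suppose first that this iteration has $i<\ell+n$. Then $b_i\le0$ or $\tau j^4D_iK_i\ge1$. In either case

$$\min\{b_i,\ s_i^Ty_i\}\le\tau j^4D_iK_{i-1}\,s_i^Ty_i\le Cj^4R^4.$$

The claim follows, since $s_i^Ty_i\ge\|\hat s_i\|^2/C$ and, by (5.8), $b_i\ge\|\hat s_i\|^2/M-CR^2\|\hat s_i\|$.

Now suppose that the last iteration is $\ell+n$. Put $h_i=-B_i\hat s_i$. With unit steps, $w_{i+1}$ is the $B_{i+1}$-orthogonal projection of $s_{i+1}$ onto $\hat s_i$. This is true even if $p_{i+1}=0$, for then $g_{i+1}^T\hat s_i=0$. Hence (5.6) gives, for $\ell\le i<\ell+n$,

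$$h_{i+1}=h_i+\gamma_i\hat y_i,\qquad h_{i+1}^T\hat s_i=0,\qquad \gamma_i=\hat s_i^TB_i\hat s_i/b_i\le C. \tag{5.9}$$

We claim that for $\ell\le l<i\le\ell+n$,

$$|h_i^T\hat s_l|\le CR^2\|\hat s_l\|,\qquad \|(B_i-A)\hat s_l\|\le CR^2\|\hat s_l\|/\|\hat s_{i-1}\|. \tag{5.10}$$

For $i=l+1$ this follows from (5.8) and (5.9). Whenever (5.10) holds, the identity $\hat s_i^TA\hat s_l=-h_i^T\hat s_l-\hat s_i^T(B_i-A)\hat s_l$, together with (5.7) and (5.8), gives

$$|\hat s_i^TA\hat s_l|+|\hat y_i^T\hat s_l|\le CR^2\|\hat s_l\|. \tag{5.11}$$

The first part of (5.10) at $i+1$ then follows from (5.9). The second follows from (5.7) and

$$(B_{i+1}-B_i)\hat s_l=-\frac{h_i^T\hat s_l}{\hat s_i^TB_i\hat s_i}\,h_i+\frac{\hat y_i^T\hat s_l}{b_i}\,\hat y_i.$$

This proves (5.10) and (5.11) throughout the cycle.

If $\hat s_{\ell+n}=0$, there is nothing more to show. Otherwise $\hat s_\ell,\dots,\hat s_{\ell+n}$ are $n+1$ nonzero vectors in $\mathbb R^n$. Their normalized Gram matrix in the $A$ inner product is singular, so some off-diagonal entry has modulus at least $1/n$. For the corresponding $l<i$, (5.11) gives $\|\hat s_i\|\le CR^2$. By (5.7), $\|\hat s_{\ell+n}\|\le CR^2$. This proves (5.4).

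(c) By R-linear convergence, $j\le C\,\big|\log\|x_{\ell_j}-x^*\|\big|$ for large $j$. Hence (5.4) gives $\|x_{\ell_{j+1}}-x^*\|\le\|x_{\ell_j}-x^*\|^{2-\varepsilon}$ for each $\varepsilon>0$ and all large $j$. A cycle has at most $n+1$ iterations, and by (a) the errors eventually decrease. The R-order is therefore at least $2^{1/(n+1)}$. ∎

## 6. Summary and Conclusions

In three or more variables, Davidon's projected iteration does not have the local convergence of the BFGS and DFP methods. It can fail on smooth functions arbitrarily close to a quadratic, from arbitrarily good initial data, with unit steps or with any standard line search. Q-superlinear convergence can fail even when all its matrices remain accurate. These are worst-case results in exact arithmetic for specially constructed functions, and they do not say how often failure occurs.

Termination without exact line searches is nevertheless compatible with the convergence theory of BFGS. With a Wolfe search, Algorithm II minimizes every strictly convex quadratic in at most $n+1$ iterations. Under (5.1) it converges globally and Q-superlinearly, with R-order at least $2^{1/(n+1)}$, and it eventually uses one function and gradient evaluation per iteration. We have made no numerical experiments with it, and the practical choice of $\tau$ remains to be studied.
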